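# Subquadratic Preemptive Scheduling on Uniform Machines with Release Dates, Due Dates and Controllable Processing Times —A Weakly Polynomial Algorithm via Cut Approximation—

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study preemptive scheduling of $n$ jobs with arbitrary release dates and due dates on $m\le n$ uniform machines. The classical flow network for this problem has $\Theta(mn^2)$ arcs in the worst case. For integer data bounded by $U$, we give a deterministic algorithm that decides feasibility and minimizes the total compression cost in $n^{1+o(1)}\sqrt m\,(\log U)^{O(1)}$ time. For $m=\Theta(n)$ and polynomially bounded data, this lowers the exponent of $n$ from $3$ to $3/2$. The main tool is a directed network of nearly linear size whose cuts approximate the slack of every constraint of the scheduling polymatroid. We also show that no exponent below $4/3$ is possible, even for feasibility, unless the 3-uniform 4-hyperclique hypothesis fails.

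## 1 Introduction

Shakhlevich, Shioura and Strusevich [17] examine nine preemptive scheduling problems with controllable processing times and speed up four of them by polymatroid methods. The most general of the nine has uniform machines and arbitrary release and due dates, and its $O(mn^3)$ bound is not improved there. That problem is the subject of this paper.

**Our Problems** There are jobs $N=\{1,\dots,n\}$ and $m\le n$ machines with speeds $s_1\ge\dots\ge s_m>0$. Job $j$ can be processed only in its *window* $[r(j),d(j))$, where $r(j)<d(j)$. Preemption and migration are free. At any moment a job uses at most one machine and a machine serves at most one job. A vector $p$ is *schedulable* if some schedule gives each job $j$ exactly $p(j)$ units of work.

The *feasibility problem* asks whether a given $p$ is schedulable. The *compression problem*, called Uni-ArbR-ArbD in [17], asks for a schedulable $p$ with $\underline p\le p\le\overline p$ that minimizes $\sum_j w(j)(\overline p(j)-p(j))$. We assume throughout that all data are integers in $[0,U]$, where $U\ge2$. The notation $\tilde O$ hides powers of $\log(nU)$.

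It is convenient to add machines $m+1,m+2,\dots$ of speed zero and to put $S(h)=s_1+\dots+s_h$. For any set $X$ of objects with windows, let $n_X(t)$ count the windows containing $t$, and define
$$\varphi(X)=\int S(n_X(t))\,dt .$$
This is a polymatroid rank function. A vector $p\ge0$ is schedulable if and only if $p(X)\le\varphi(X)$ for all $X\subseteq N$, where $p(X)=\sum_{j\in X}p(j)$ (see [7, 14, 18]).

**Previous Results** Horn [12] reduces feasibility on identical machines to maximum flow. Martel [14] gives a polynomial algorithm for uniform machines. Federgruen and Groenevelt [7] obtain $O(mn^3)$ time from a network with $O(mn^2)$ arcs. McCormick [15] reaches the same bound for the compression problem; see also the survey [18].

For integer data, a minimum-cost flow in a network with $E$ arcs, with capacities and costs bounded by $W$, can be found deterministically in $E^{1+o(1)}(\log W)^{O(1)}$ time [3], following [5]. Applied to the network of [7], this gives the best published bound known to us. Further progress requires avoiding that network.

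| Problem | Previous, real data | Previous, integer data | This paper, integer data |
|---|---|---|---|
| Feasibility | $O(mn^3)$ [7] | $mn^{2+o(1)}$ [3, 7] | $\sqrt m\,n^{1+o(1)}$ |
| Compression | $O(mn^3)$ [15] | $mn^{2+o(1)}$ [3, 7] | $\sqrt m\,n^{1+o(1)}$ |

Table 1: Running times. Powers of $\log U$ are omitted in the last two columns.

**Our Approach and Results** We represent schedules implicitly. A *priority schedule* is a linearly ordered set $\Pi$ of *pieces*, each with a window. A piece is *active* during its window, and at every moment the $h$-th active piece runs on machine $h$. Each piece represents either part of a job or idle time.

**Theorem 1.1.** *For integer data bounded by $U$, a deterministic algorithm finds an optimal vector for the compression problem, or reports infeasibility, in $\tilde O(n\sqrt m)$ time plus $\tilde O(1)$ minimum-cost flow computations on networks with $\tilde O(n)$ arcs. Its total running time is $n^{1+o(1)}\sqrt m\,(\log U)^{O(1)}$.*

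*An exactly optimal schedule, given as a priority schedule with $O(n\log n)$ pieces, is obtained with $\tilde O(n\sqrt m)$ further arithmetic operations on rationals.*

The first part uses only numbers of $\tilde O(1)$ bits. In the second part the preemption times may have long representations, so there we count arithmetic operations. The algorithm is weakly polynomial, and it does not improve the bound for real data.

Let $x(i)$ be the work that piece $i$ receives in a priority schedule. The *slack function* of the schedule is
$$F(X)=\varphi(X)-x(X)\qquad(X\subseteq\Pi).$$
It is nonnegative, and $F(\Pi)=0$. For a directed network with designated *terminals*, let $\kappa(X)$ be the minimum capacity leaving a node set that contains exactly the terminals in $X$. Our algorithm rests on the following property, proved in Sect. 4.

**Theorem 1.2.** *Consider a priority schedule with $\nu\ge m$ pieces, in which speeds and window endpoints are integers in $[0,V]$. Put $\lambda=\log(4\nu V)$. In $\nu\sqrt m\,\lambda^{O(1)}$ time we can construct a network with terminal set $\Pi$, with $\nu\lambda^{O(1)}$ arcs and integer capacities of $O(\lambda)$ bits, such that*
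$$\kappa(X)/\gamma\le F(X)\le\gamma\,\kappa(X)\qquad(X\subseteq\Pi)\tag{1.1}$$
*for a known integer $\gamma=\lambda^{O(1)}$.*

A flow in this network closes a $1/\tilde O(1)$ fraction of the optimality gap. We then rebuild a short priority schedule and repeat. The factor $\sqrt m$ is the price of computing how much work each piece receives. The next result gives evidence that some polynomial overhead is necessary.

**Theorem 1.3.** *Suppose that feasibility can be decided in $O(n^c)$ time, $c\ge1$, for instances with $m=n$ and polynomially bounded integer data. Then*

(i) *a 4-clique in a 3-uniform hypergraph on $q$ vertices can be detected in $q^{3c+o(1)}$ time;*

(ii) *a triangle in a graph on $q$ vertices can be detected in $q^{2c+o(1)}$ time.*

The hyperclique hypothesis [13] asserts that the task in (i) needs $q^{4-o(1)}$ time, which forces $c\ge4/3$. By (ii), any $c<3/2$ gives truly subcubic triangle detection. That is known only through fast matrix multiplication.

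Several ingredients come from earlier work. Repeated approximation of a residual submodular function by directed cuts is due to Axiotis et al. [1]. Their bounds lose a polynomial in the support size of each summand, and here that size can be $n$. The rule in Sect. 3.1 is the composite machine technique of Gonzalez and Sahni [10] and Sahni and Cho [16]; for nested windows on identical machines see Hong and Leung [11]. Binary trees of time intervals are used in scheduling networks by Chung et al. [6].

**Organization of This Paper** Sect. 2 presents the algorithm. Its two subroutines are developed in Sects. 3 and 4. Sect. 5 proves Theorem 1.3. The Appendix recovers an exact schedule and treats maximum lateness.

## 2 Iterative Improvement over the Scheduling Polymatroid

Build a balanced binary tree whose leaves are the intervals between consecutive release and due dates. Each node stands for the union of its leaves. Split every job window into $O(\log n)$ node intervals, and create one *task* for each. Add $m$ *dummy* tasks whose window is the root interval.

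Let $K$ be the set of all tasks. Then $|K|=O(n\log n)$, and any two task windows are nested or disjoint. Tasks of the same job have disjoint windows, so a schedule of the tasks is a schedule of the jobs. For $y\in\mathbb R^K$, let $p_y(j)$ be the sum of $y$ over the tasks of job $j$.

The following theorem is proved in Sect. 3.

**Theorem 2.1.** *Suppose that $y\ge0$ satisfies $y(X)\le\varphi(X)$ for all sets $X$ of non-dummy tasks. The tasks can be cut into at most $3|K|$ pieces forming a priority schedule, with either of the following guarantees on the work $x(i)$ of every non-dummy task $i$.*

(i) *$x(i)=y(i)$. This takes $\tilde O(n\sqrt m)$ arithmetic operations.*

(ii) *$y(i)-s_1\le x(i)\le y(i)$, and all pieces have integer endpoints. This takes $\tilde O(n\sqrt m)$ time if the entries of $y$ have $\tilde O(1)$ bits.*

We first replace the objective by one whose near-optimal solutions can be rounded. Number the jobs so that $w(1)\ge\dots\ge w(n)$. Let $Z$ consist of the vectors $z\in\mathbb R_+^{2n}$ such that
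$$z_j\le\underline p(j),\qquad z_{n+j}\le\overline p(j)-\underline p(j),\qquad (z_j+z_{n+j})_{j\in N}\text{ is schedulable}.$$
The set $Z$ arises from an integral polymatroid by duplicating elements and imposing integer upper bounds, so it is an integral polymatroid. Its greedy vector $z^*$ is integral and maximizes all prefix sums $z_1+\dots+z_h$ simultaneously [8, Sect. 3].

Put $p^*(j)=z^*_j+z^*_{n+j}$. The instance is feasible exactly when $z^*_j=\underline p(j)$ for all $j\in N$. In that case $p^*$ is optimal. Indeed, every feasible $p$ gives $(\underline p,p-\underline p)\in Z$, and $\sum_jw(j)p(j)$ is a constant plus a nonnegative combination of the prefix sums of this vector.

For schedulable $p$, define $z(p)\in Z$ by
$$z(p)_j=\min\{p(j),\underline p(j)\},\qquad z(p)_{n+j}=\min\{p(j),\overline p(j)\}-z(p)_j .$$
The sum of all $2n$ prefix sums of $z(p)$ is
$$\Psi(p)=\sum_{j\in N}\psi_j(p(j)),\qquad \psi_j(a)=n\min\{a,\underline p(j)\}+(n+1-j)\min\{a,\overline p(j)\}.$$
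Each $\psi_j$ is concave, with integer slopes in $[0,2n]$.

The prefix sums of $z(p^*)$ are at least those of $z^*$, so $z(p^*)=z^*$. Hence $\mathrm{gap}(p)=\Psi(p^*)-\Psi(p)$ is a sum of nonnegative differences of prefix sums, and
$$\|z(p)-z^*\|_\infty\le\mathrm{gap}(p).\tag{2.1}$$

Now multiply all dates and processing requirements by $\Lambda=(2nU)^{c_0}$, where $c_0$ is a sufficiently large absolute constant. The entries of $z^*$ become multiples of $\Lambda$. Start with $y=0$ and repeat the following steps, using one value $\gamma=\tilde O(1)$ that is valid in all iterations.

1. Apply Theorem 2.1(ii) to $y$. Let $x\in\mathbb Z^K$ be the resulting work vector.
2. Apply Theorem 1.2 and identify the terminals belonging to the same task. Then (1.1) holds for all $X\subseteq K$.
3. Among flows $f$ that respect the capacities and are conserved at non-terminals, find one maximizing $\Psi(p_y)$ for $y=x+\partial f/\gamma$. Here $\partial f(i)$ is the net outflow of terminal $i$. Continue with this $y$.

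Step 3 is one minimum-cost flow computation. Merge the terminals of each job, and add a hub that can supply any net amount to each job and each dummy. Supplying $a$ units to job $j$ costs $-\gamma\psi_j(p_x(j)+a/\gamma)$, and supplying a dummy is free. This cost is convex, with at most three linear pieces and with integer slopes and breakpoints. It is therefore modeled by $O(1)$ arcs, and $f$ can be taken integral.

**Lemma 2.2.** *The vector $y$ of Step 3 satisfies the assumptions of Theorem 2.1, and $\mathrm{gap}(p_y)\le(1-\gamma^{-2})\,\mathrm{gap}(p_x)$.*

*Proof.* We have $\partial f(X)\le\kappa(X)\le\gamma F(X)$, so $y(X)\le\varphi(X)$ for all $X\subseteq K$. Also $y(K)=x(K)=\varphi(K)$. Hence $y(i)\ge\varphi(K)-\varphi(K\setminus\{i\})\ge0$.

Take a schedule of $p^*$, and let dummy $h$ use the idle time of machine $h$. The resulting work vector $y^*\in\mathbb R^K$ satisfies $y^*(X)\le\varphi(X)$, with equality for $X=K$. The vector $g=(y^*-x)/\gamma$ therefore satisfies
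$$g(K)=0,\qquad g(X)\le F(X)/\gamma\le\kappa(X)\quad(X\subseteq K).$$
By Gale's theorem [9], these conditions imply that $g$ is the net outflow vector of a feasible flow. Thus $x+\gamma^{-2}(y^*-x)$ is a candidate in Step 3, and the concavity of $\Psi$ gives the bound. □

*Proof of Theorem 1.1.* The rounding in Step 1 increases the gap by at most $2n|K|s_1$. The initial gap is at most $2n^2U\Lambda$. By Lemma 2.2, after $O(\gamma^2\log(nU))$ iterations we have
$$\mathrm{gap}(p_x)\le1+2n|K|s_1\gamma^2.\tag{2.2}$$
Since $\gamma$ depends only polylogarithmically on $\Lambda$, this is below $\Lambda/2$ when $c_0$ is large enough. By (2.1), rounding $z(p_x)$ to the nearest multiples of $\Lambda$ gives $z^*$, and hence $p^*$.

Each iteration takes $\tilde O(n\sqrt m)$ time and one flow computation on $\tilde O(n)$ arcs. The total time follows from [3]. The exact schedule is constructed in Appendix A.1. □

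**Corollary 2.3.** *For fixed positive processing requirements and integer data bounded by $U$, the least $L$ for which the due dates $d(j)+L$ can be met is computable exactly in $n^{1+o(1)}\sqrt m\,(\log U)^{O(1)}$ time.*

## 3 Priority Schedules for Nested Windows

This section proves Theorem 2.1.

### 3.1 The Scheduling Rule

We schedule the tasks one at a time, going up the tree, with the dummies last. The $k$-th *composite machine* uses, at each moment, the $k$-th machine that is still free.

Let the current non-dummy task $i$ have window $[a,e)$, and let $c_k$ be the work that composite machine $k$ can do in this window. Then $c_1\ge\dots\ge c_{m+1}=0$. Choose the largest $k=k_i\le m$ with $c_k\ge y(i)$. Run task $i$ on composite machine $k$ during $[a,\tau)$ and on composite machine $k+1$ during $[\tau,e)$.

As $\tau$ moves from $a$ to $e$, the work received increases continuously from $c_{k+1}$ to $c_k$, at rate at most $s_1$. For version (i), choose the *switching time* $\tau$ so that the work equals $y(i)$. For version (ii), round this time down to an integer. Finally, each dummy in turn takes the first composite machine throughout the root interval.

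**Lemma 3.1.** *The rule always has $y(i)\le c_1$, so $k_i$ exists.*

*Proof.* Define $\varphi'$ in the same way as $\varphi$, using at each moment only the free machines. We show by induction that $y(X)\le\varphi'(X)$ for every set $X$ of unscheduled non-dummy tasks. Taking $X=\{i\}$ then proves the lemma.

Let $\varphi''$ be the function after $i$ is scheduled, and let $i\notin X$. Every window of $X$ contains $[a,e)$ or is disjoint from it. So $n_X(t)$ has a constant value $h$ on $[a,e)$.

If $h<k_i$, then $\varphi''(X)=\varphi'(X)$. If $h\ge k_i$, then the first $h$ free machines, together with the machine of $i$, are the first $h+1$ previously free machines. Hence
$$\varphi''(X)=\varphi'(X\cup\{i\})-x(i)\ge y(X)+y(i)-x(i)\ge y(X).\qquad\square$$

**Lemma 3.2.** *Given the numbers $k_i$ and the switching times, the schedule can be written as a priority schedule with at most $3|K|$ pieces in $\tilde O(n)$ operations.*

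*Proof.* Let $k_i(t)\le m+1$ be the index of the composite machine used by task $i$ at time $t$. Insert the tasks active at $t$ into a list in reverse scheduling order, putting $i$ at position $k_i(t)$. This is possible because the $m$ dummies are inserted first.

By induction, after $i$ is inserted, the listed tasks occupy, in list order, the first machines that were free before $i$ was scheduled. So the $h$-th task of the final list runs on machine $h$.

Now sweep over time. Suppose that one value $k_i(t)$ increases by one and the others stay fixed. Then $i$ exchanges places with the first task behind it that was scheduled after $i$. We cut both tasks at that moment, so the exchange becomes two deletions and two insertions of pieces.

A task that ends or starts at $t$ was scheduled before every task that continues through $t$, because its window is strictly smaller. We can therefore process time $t$ in three steps:

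1. Delete the ending tasks.
2. Perform the exchanges one by one.
3. Insert the starting tasks in reverse scheduling order.

Deleted pieces stay in the list as inactive entries. The relative order of two pieces then never changes, so the final list is a priority order. Each task causes at most one exchange, which gives at most $3|K|$ pieces. Pieces of length zero are discarded.

Store the list in a balanced tree that records, for each subtree, the number of active entries and their latest scheduling index. Every operation then takes logarithmic time. □

### 3.2 Fast Implementation

Put $b=\lceil\sqrt m\,\rceil$. The next lemma is used again in Sect. 4.

**Lemma 3.3.** *Consider $O(b)$ time slots with lengths $\ell_t$. For $1\le k\le m'\le m$, let $\mu_t(k)$ be a machine index that is computable in $\tilde O(1)$ time and satisfies $0\le\mu_t(k)-k\le b$. Suppose that $\{1,\dots,m'\}$ is split into $O(b)$ given runs of consecutive integers, and that for each $t$ the shift $\mu_t(k)-k$ is constant on each run. Then all $m'$ sums $\sum_t\ell_t s_{\mu_t(k)}$ can be computed in $\tilde O(m)$ operations.*

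*Proof.* For a run $R$, let $a_h$ be the total length of the slots with shift $h$. These numbers are found in $\tilde O(b)$ operations. The required sums are $\sum_{h=0}^b a_hs_{k+h}$ for $k\in R$.

They are coefficients of one product of polynomials of degree $O(b+|R|)$. This product takes $\tilde O(b+|R|)$ arithmetic operations [4]. For integer coefficients of $\tilde O(1)$ bits, fast integer multiplication gives the same bound on the time. Summing over the runs gives $\tilde O(b^2+m)$. □

The work received by a task is piecewise linear in $\tau$. Its breakpoints are among the tree endpoints and the earlier switching times, which we keep sorted. Thus $k_i$ and $\tau$ are found by binary search and one interpolation. This needs $\tilde O(1)$ *queries*, each asking for the work of one composite machine on one interval.

Call a tree node *light* if its subtree contains at most $b$ nodes and tasks in total, and *heavy* otherwise. The root is heavy. Each depth has $\tilde O(n/b)$ heavy nodes, so there are $\tilde O(n/b)$ altogether.

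*Light nodes.* A light subtree has at most $b$ slots, even after its leaves are cut at switching times. For each slot we store its at most $b$ occupied machines in a balanced tree. A query, the splitting of a slot, and the recording of a task each take $\tilde O(b)$ operations.

Call $h$ a *break* of a node if, at some moment in its interval, the $h$-th and $(h+1)$-th free machines are not consecutive. Before its own tasks are scheduled, a node has the union of the breaks of its children.

Scheduling a task with index $k$ preserves the composite machines with indices below $k$. It merges the unused parts of $k$ and $k+1$, and lowers all later indices by one. After this renumbering, only $k-1$ and $k$ can be new breaks. We can thus maintain a set of at most $2b$ indices containing all breaks.

*Blocks.* A *block* is either a maximal light subtree after its tasks are scheduled, or a heavy leaf before its tasks are scheduled. There are $\tilde O(n/b)$ blocks. We freeze the data of each block and call its first $m$ composite machines its *lanes*. Lemma 3.3, with runs delimited by the breaks, gives the total work of all lanes in $\tilde O(m)$ operations. The work of one lane on a subinterval is found in $\tilde O(b)$ operations.

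*Heavy nodes.* Each of the first $m$ composite machines is now a sequence of lane segments and zero-speed segments. We store each sequence in a balanced tree with partial sums of work, and keep these trees in a balanced list.

On reaching a heavy internal node, we concatenate the corresponding sequences of its two children in $\tilde O(m)$ operations. A query evaluates at most two partial segments, so it costs $\tilde O(b)$. To record a task, we split sequences $k$ and $k+1$ at $\tau$, join their unused parts, and pad the list with a zero-speed sequence. This also costs $\tilde O(b)$.

The total is $\tilde O(nb+nm/b)=\tilde O(n\sqrt m)$. In version (ii), all stored times and amounts of work are integers of $\tilde O(1)$ bits. Together with Lemmas 3.1 and 3.2, this proves Theorem 2.1. □

## 4 Sparse Networks for Priority Schedules

This section proves Theorem 1.2. Here $\tilde O$ hides powers of $\lambda$.

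Sort the $2\nu$ window endpoints, breaking ties arbitrarily. Consecutive endpoints delimit *slots*, some possibly of length zero. Build a balanced binary tree on the slots, and decompose each piece into the $O(\log\nu)$ maximal nodes that it covers.

Let $C_v$ be the set of pieces whose decomposition uses node $v$, and let $A_v$ be the set of pieces active throughout $v$. Thus $A_v$ is the disjoint union of the sets $C_u$, where $u$ ranges over $v$ and its ancestors. For $i\in A_v$, let $x_v(i)$ be the work of $i$ during $v$. This value is nonincreasing along the priority order of $A_v$.

**Lemma 4.1.** *After $\tilde O(\nu\sqrt m)$ preprocessing time, any value $x_v(i)$ can be computed in $\tilde O(\sqrt m)$ time.*

*Proof.* A sweep with a persistent balanced tree gives access to the list of active pieces in every slot. So the machine of any piece in any slot is found in $\tilde O(1)$ time.

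Divide the slots into $O(\nu/b)$ groups of at most $b$ consecutive slots. Within a group, at most $b$ pieces are active in some slots but not in all. They split the pieces active throughout the group into at most $b+1$ runs in the priority order.

The $k$-th piece active throughout the group runs on machine $k+h$, where $h\le b$ depends only on the slot and the run. Only the first $m$ of these pieces can receive work. Lemma 3.3 computes their work in $\tilde O(m)$ time.

For each piece, store prefix sums of its nonzero group totals. A query combines two prefix sums with at most $2b$ individual slots. □

### 4.1 Approximation by Elementary Terms

Fix a node $v$ and a power of two $\Delta$ with $1\le\Delta\le V^2$. For an integer $h$, let
$$A_v[h]=\{i\in A_v:\lfloor2x_v(i)/\Delta\rfloor=h\},\qquad C_v[h]=C_v\cap A_v[h].$$
For each $h$ and each $g\in\{2,3,4\}$, form two *terms* $(\Delta,P,Q)$:
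$$(P,Q)=(C_v[h],A_v[h+g])\ \ \text{(type 1)},\qquad (P,Q)=(A_v[h],C_v[h+g])\ \ \text{(type 2)}.$$
Discard the terms with an empty side. Summing over all remaining terms, for all $v$ and $\Delta$, define
$$H(X)=\sum_{(\Delta,P,Q)}\Delta\cdot\min\{|P\cap X|,\,|Q\setminus X|\}.$$

**Lemma 4.2.** *For every $X\subseteq\Pi$, we have $F(X)/2\le H(X)\le O(\lambda^2)\,F(X)$.*

*Proof.* A *matching at $v$* is a set of disjoint pairs $(i,i')$ with $i\in A_v\cap X$ and $i'\in A_v\setminus X$. The *gain* of a pair is $x_v(i')-x_v(i)$.

Let $F_v(X)\ge0$ be the contribution of interval $v$ to $F(X)$. Every matching at $v$ has total gain at most $F_v(X)$. Indeed, replacing each $i$ by its partner leaves $n_X(t)$ unchanged during $v$, and any $n_X(t)$ active pieces have total speed at most $S(n_X(t))$.

*Upper bound.* Fix $v$, $\Delta$, $g$ and a type. As $h$ varies, the sets $P\cap X$ and $Q\setminus X$ are all disjoint. So we can take $\min\{|P\cap X|,|Q\setminus X|\}$ pairs from each term and obtain a single matching at $v$. Every pair has gain above $\Delta/2$, because $g\ge2$. These terms therefore contribute at most $2F_v(X)$.

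Nodes at the same depth have disjoint intervals. There are $O(\lambda)$ depths and $O(\lambda)$ values of $\Delta$, which gives the bound.

*Lower bound.* Consider a slot $t$ in which $k$ members of $X$ are active. Match the members outside the first $k$ positions to the non-members within those positions. This matching has gain exactly $F_t(X)$.

Each piece of a pair has one decomposition node containing $t$. Charge the pair to the lower of these two nodes, say $v$. The pair then belongs to $P^\circ\times Q^\circ$ for one of the two choices
$$(P^\circ,Q^\circ)=(C_v\cap X,\ A_v\setminus X)\quad\text{or}\quad(A_v\cap X,\ C_v\setminus X).$$
These correspond to types 1 and 2. If both apply, use type 1.

Fix $v$ and a type. List $P^\circ$ as $i_1,i_2,\dots$ from lowest to highest priority. List $Q^\circ$ as $i'_1,i'_2,\dots$ from highest to lowest priority. Let $M$ consist of the pairs $(i_k,i'_k)$ in which $i'_k$ has the higher priority.

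In any slot $t$ of $v$, a matching of size $a$ between $P^\circ$ and $Q^\circ$ has gain at most
$$\sum_{k\le a}\bigl(x_t(i'_k)-x_t(i_k)\bigr).$$
The summands are nonnegative for pairs in $M$ and nonpositive for the other pairs. So the same matching $M$ is optimal in every slot of $v$. The total gain charged to this node and type is therefore at most the gain of $M$ at $v$.

A pair of $M$ with positive gain has gain in $[\Delta,2\Delta)$ for one of our values $\Delta$. The numbers $\lfloor2x_v(\cdot)/\Delta\rfloor$ of its two pieces then differ by $2$, $3$ or $4$. Hence the pair lies in $P\times Q$ for a term $(\Delta,P,Q)$ of this node and type.

Each term contains at most $\min\{|P\cap X|,|Q\setminus X|\}$ pairs of $M$. So the gain of $M$ is at most twice the contribution of these terms to $H(X)$. Summing over nodes and types gives $F(X)\le2H(X)$. □

In a term, call the side taken from $C_v$ *short* and the other side *long*. The short sides have total size $O(\lambda)\sum_v|C_v|=\tilde O(\nu)$. In particular, there are $\tilde O(\nu)$ terms.

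Keep every $C_u$ sorted by priority. Since $x_v$ is monotone, a long side consists of one segment of each of $O(\log\nu)$ lists $C_u$. These segments are found by binary search. By Lemma 4.1, all terms are obtained in this implicit form in $\tilde O(\nu\sqrt m)$ time.

### 4.2 Compression of the Long Sides

The long sides may have quadratic total size. However, a term whose short side has $k$ elements needs to count elements of its long side only up to $k$. We do this approximately, using the following result of Ta-Shma, Umans and Zuckerman.

**Proposition 4.3** (explicit dispersers [19]). *For every power of two $k\le\nu$, there is a bipartite graph with $\nu$ left vertices, left degree $(\log2\nu)^{O(1)}$, and at least $k/(\log2\nu)^{O(1)}$ right vertices, in which any $k$ left vertices are together adjacent to at least half of the right vertices. The neighbors of a left vertex are computable in $(\log2\nu)^{O(1)}$ time.*

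The covering property implies that such a graph has only $\tilde O(k)$ right vertices. Take $\Pi$ as the left side, and call the right vertices *buckets*.

For an arbitrary $k\le\nu$, let $W_k$ be the disjoint union of the bucket sets for all powers of two up to $k$. Let $\Gamma_k(Y)\subseteq W_k$ be the set of buckets adjacent to $Y$. Then $|W_k|=\tilde O(k)$, and for some $\rho=\tilde O(1)$ with $\rho\ge1$,
$$\min\{|Y|,k\}/\rho\le|\Gamma_k(Y)|\le\rho|Y|\qquad(Y\subseteq\Pi).\tag{4.1}$$
The right inequality follows from the degree bound. For the left one, use the graph for the largest power of two not exceeding $\min\{|Y|,k\}$.

*Proof of Theorem 1.2.* For each node $u$ and bucket $\beta$, consider the sublist of $C_u$ adjacent to $\beta$. The nonempty sublists have total size $\tilde O(\nu)$. On each, build two balanced binary trees whose leaves are the corresponding terminals. Direct one tree toward its root and the other away from its root. Give all these arcs infinite capacity.

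Consider a term $(\Delta,P,Q)$ with long side $P$, and put $k=|Q|$. Create a center node, with an arc of capacity $\Delta$ to every terminal of $Q$. For each $\beta\in W_k$, create a node $o_\beta$ with an arc of capacity $\Delta$ to the center.

The members of $P$ adjacent to $\beta$ form $O(\log\nu)$ segments of sublists. They are therefore exactly the leaves below $O(\log^2\nu)$ nodes of the trees directed toward the root. Add arcs of infinite capacity from those nodes to $o_\beta$.

For a term with long side $Q$, put $k=|P|$ and use the mirror construction. Arcs of capacity $\Delta$ lead from $P$ to the center and from the center to each $o_\beta$. Infinite arcs lead from $o_\beta$ into the trees directed away from the root.

A term uses $\tilde O(k)$ arcs and is built in $\tilde O(k)$ time. The whole network thus has $\tilde O(\nu)$ arcs.

Fix $X$, and consider a finite cut whose source side contains exactly the terminals in $X$. For a long side $P$, the node $o_\beta$ is forced onto the source side exactly when $\beta\in\Gamma_k(P\cap X)$. For a long side $Q$, it is forced off the source side exactly when $\beta\in\Gamma_k(Q\setminus X)$.

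Place the unforced tree and bucket nodes of the first construction off the source side, and those of the mirror construction on it. This cuts no infinite arc and is optimal for all terms at once. Choosing the better side for each center shows that a term contributes
$$\Delta\min\{|\Gamma_k(P\cap X)|,\,|Q\setminus X|\}\quad\text{or}\quad\Delta\min\{|P\cap X|,\,|\Gamma_k(Q\setminus X)|\}$$
to $\kappa(X)$, according to which side is long.

The count on the short side is at most $k$. So (4.1) gives $H(X)/\rho\le\kappa(X)\le\rho H(X)$, and Lemma 4.2 yields (1.1). Finally, replacing each infinite capacity by the sum of all finite capacities leaves $\kappa$ unchanged. □

## 5 Conditional Lower Bounds

We reduce from the following *masked sum problem*. The positive integers are divided into blocks $\{hD+1,\dots,hD+D\}$, and $L$ is a multiple of $D$. The input consists of

- sets $A,B\subseteq\{1,\dots,L\}$, where $A$ contains no multiple of $D$;
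- a set $C\subseteq\{1,\dots,2L\}$;
- a set $\mathcal E$ of at most $L$ ordered pairs of blocks.

The question is whether $\alpha+\beta\in C$ for some $(I,J)\in\mathcal E$, $\alpha\in A\cap I$ and $\beta\in B\cap J$.

**Lemma 5.1.** *In $\tilde O(L)$ time we can construct a feasibility instance, with $m=n=\Theta(L)$ and polynomially bounded integer data, that is infeasible exactly when the masked sum problem has a solution.*

*Proof.* We may assume $B\ne\emptyset$. Create consecutive unit slots indexed by the elements of $B$ in increasing order. A job is *full* if its window contains all slots. Create jobs in the following order, omitting those with empty windows.

First, for $u=1,\dots,L$, create two jobs whose window consists of the slots $\beta\ge u$. Exactly $2\beta$ of these jobs are active in slot $\beta$, and the very first one is full.

Then, for each block $I\subseteq\{1,\dots,L\}$ in increasing order:

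1. For each $(I,J)\in\mathcal E$, create a *mask job* whose window consists of the slots in $J$.
2. For each $\alpha\in I$ in increasing order, create two full jobs.
3. Replace the last of these full jobs by one job for each maximal interval not covered by the mask jobs of $I$.

Each block contributes exactly $2D$ active jobs to every slot, and $n=\Theta(L)$.

For $\alpha\in A\cap I$, let $j_\alpha$ be the second job created for $\alpha$, and let $j'_\alpha$ be the next job. Both are full, since $\alpha$ is not the last element of $I$. Let $X_\alpha$ consist of all jobs up to and including $j_\alpha$. In slot $\beta$ we have
$$n_{X_\alpha}(\beta)=2\alpha+2\beta+e,\tag{5.1}$$
where $e=1$ if the block of $\beta$ is paired with $I$, and $e=0$ otherwise.

Take the auxiliary speeds $n,n-1,\dots,1$ and use the creation order as a priority order. Let $x_0$ and $F_0$ be the resulting work vector and slack function. Since speed is linear in position, $x_0$ is computed in $O(n\log n)$ time by range additions and range sums.

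The function $F_0$ takes nonnegative integer values. It vanishes on $X$ exactly when, in each slot, the active members of $X$ form an initial segment of the active jobs. Call such sets *tight*. If a tight set contains a full job, it contains all earlier jobs. If it omits a full job, it omits all later jobs.

Define $\delta$ to be $-L$ on the first job, $L$ on each $j_\alpha$, $-L$ on each $j'_\alpha$, and zero elsewhere. A nonempty tight set $X$ contains the first job, and it separates $j_\alpha$ from $j'_\alpha$ only if $X=X_\alpha$. Hence $\delta(X)=0$ if $X$ is one of the sets $X_\alpha$, and $\delta(X)=-L$ otherwise.

Let $\chi$ be the indicator function of $\{2c+1:c\in C\}$, and put $M=3L^2$. The instance has $m=n$ and
$$s_h=M(n+1-h)-\chi(h)+\chi(h-1),\qquad p=Mx_0+\delta .$$
The speeds are positive and decreasing, and $p>0$. For every $X$,
$$\varphi(X)-p(X)=MF_0(X)-\delta(X)-\sum_{\beta\in B}\chi(n_X(\beta)).$$

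If $X$ is not tight, this is at least $M-L^2-L>0$. If $X$ is tight and is not one of the $X_\alpha$, it is nonnegative, because $|B|\le L$. For $X=X_\alpha$, equation (5.1) shows that it is negative exactly when $\alpha$ takes part in a solution. □

*Proof of Theorem 1.3.* Number the vertices $1,\dots,q$. Each edge is used in all orders of its vertices.

(i) Behrend's construction [2] gives distinct integers $f(1),\dots,f(q)\in[1,R]$, with $R=q^{1+o(1)}$, such that $f(w)+f(w')=2f(w'')$ only if $w=w'=w''$. Put $D=4R$ and $L=D^3$, and write $\langle a_2,a_1,a_0\rangle=a_2D^2+a_1D+a_0$. Define
$$\begin{aligned}
A&=\{\langle x+y,\ x,\ f(w)\rangle : wxy\text{ is an edge}\},\\
B&=\{\langle q-x,\ q-x+z,\ f(w)\rangle : wxz\text{ is an edge}\},\\
C&=\{\langle q+y,\ q+z,\ 2f(w)\rangle : wyz\text{ is an edge}\}.
\end{aligned}$$
For every edge $xyz$, pair the block starting at $\langle x+y,x,1\rangle$ with the block starting at $\langle q-x,q-x+z,1\rangle$.

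Elements of $A$ and $B$ in this pair of blocks come from edges $wxy$ and $w'xz$. Their sum is $\langle q+y,q+z,f(w)+f(w')\rangle$, with no carries. It lies in $C$ exactly when $w=w'$ and $wyz$ is an edge. So solutions correspond to 4-cliques. Apply Lemma 5.1 with $L=q^{3+o(1)}$.

(ii) Put $D=2q+2$ and $L=(q+1)D$, and let
$$A=\{xD+w: xw\text{ is an edge}\},\qquad B=\{zD+q+1-w: zw\text{ is an edge}\}.$$
Let $C$ consist of the numbers up to $2L$ that are congruent to $q+1$ modulo $D$. For every edge $xz$, pair the blocks starting at $xD+1$ and $zD+1$. Solutions correspond to triangles, and $L=O(q^2)$. □

## Appendix

## A Proofs

### A.1 Proof of the Second Part of Theorem 1.1

By Theorem 2.1(i), it suffices to find $y\ge0$ with $p_y=p^*$ and $y(X)\le\varphi(X)$ for all $X\subseteq K$.

Take the last vector $x$ of Sect. 2 and reduce the total of each job $j$ to $\min\{p_x(j),p^*(j)\}$. Apply Steps 1 and 2 once more. Then return to the original units by dividing times, work and capacities by $\Lambda$. We obtain a work vector $x$ and a network with $E$ arcs satisfying (1.1). In these units, $\varphi$ and $p^*$ are integral.

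Regard all dummies as one extra job, with target total $\varphi(K)-p^*(N)$. The vector $y^*$ from the proof of Lemma 2.2 meets all targets. Let $\varepsilon$ be the $\ell_1$-distance between the job totals of $x$ and the targets. By (2.1) and (2.2), $\varepsilon\le\tilde O(n^3U)/\Lambda$. For sufficiently large $c_0$ we therefore have
$$\varepsilon\le\frac{1}{180\,|K|^2\gamma^2E^2}.\tag{A.1}$$

Put $\eta=1/(10\gamma E)$, and call an arc *big* if its capacity is at least $\eta$. If no big arc leaves a node set, then its terminal set $X$ satisfies $F(X)\le\gamma E\eta=1/10$.

Temporarily merge the terminals of each job, and find the strongly connected components of the graph of big arcs. Let $E^\circ$ be the set of big arcs inside these components. Undo the merging. A *class* is a nonempty terminal set of a weakly connected component of the graph with arc set $E^\circ$. The classes partition $K$.

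**Claim.** *For each class $Q$, the number $y^*(Q)$ is an integer and $|x(Q)-y^*(Q)|\le2\varepsilon$.*

Let $R\supseteq Q$ be the set of tasks in the strongly connected component containing $Q$. Let $J$ be the set of tasks in the other components reachable from it. Both $J$ and $R$ are unions of jobs. Each of
$$J,\qquad X_1=J\cup Q,\qquad X_2=J\cup(R\setminus Q)$$
is the terminal set of a node set that no big arc leaves. So $F\le1/10$ on all three.

Put $F^*=\varphi-y^*\ge0$. The number $F^*(J)$ is an integer within $\varepsilon$ of $F(J)$. Hence $F^*(J)=0$ and $F(J)\le\varepsilon$.

For any vector, the sum of its values on $X_1$ and $X_2$ equals the sum of its values on $J$ and $J\cup R$. So $F^*(X_1)+F^*(X_2)$ is an integer within $2\varepsilon$ of $F(X_1)+F(X_2)\le1/5$. Hence $F^*(X_1)=0$ and $F(X_1)\le2\varepsilon$.

It follows that $y^*(Q)=\varphi(X_1)-\varphi(J)$ and $x(Q)-y^*(Q)=F(J)-F(X_1)$. This proves the claim.

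We can thus obtain every $y^*(Q)$ by rounding $x(Q)$. Next we find $\delta\in\mathbb R^K$ such that $x+\delta$ has the same job totals and class totals as $y^*$.

View the tasks as edges of a bipartite multigraph between jobs and classes. The required equations prescribe the sum of $\delta$ at every vertex. They are solvable, since $y^*-x$ is a solution. They therefore have a solution supported on a spanning forest, found by eliminating leaves. Each entry of this solution is a signed sum of the prescribed values, so it has absolute value at most $3|K|\varepsilon$. By (A.1),
$$\|\delta\|_1\le3|K|^2\varepsilon\le\frac{\eta}{6\gamma E}.$$

In each strongly connected component of the merged graph, choose a root, an in-tree and an out-tree. Extend every arc of $E^\circ$ to a closed walk through the root using these trees. The sum of these walks is computed from subtree counts, and it uses every arc of $E^\circ$ between $1$ and $3E$ times.

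Scale this circulation by $\eta/(3E)$. In the unmerged network we obtain a feasible flow $f$ such that $\partial f$ sums to zero over each job. Put
$$y=x+\delta+\partial f/(2\gamma).$$
This vector meets all job targets, so $y(K)=\varphi(K)$.

To verify $y(X)\le\varphi(X)$, let $T$ be a node set attaining $\kappa(X)$. There are three cases.

* A big arc leaves $T$. Then $\kappa(X)\ge\eta$. Since $\partial f(X)\le\kappa(X)$, we get $\varphi(X)-y(X)\ge\kappa(X)/(2\gamma)-\|\delta\|_1\ge0$.
* No big arc leaves $T$, but an arc of $E^\circ$ enters it. Then $\partial f(X)\le-\eta/(3E)$, so $\varphi(X)-y(X)\ge\eta/(6\gamma E)-\|\delta\|_1\ge0$.
* Otherwise no arc of $E^\circ$ crosses the cut. Then $X$ is a union of classes and $\partial f(X)=0$. Hence $y(X)=y^*(X)\le\varphi(X)$.

Nonnegativity of $y$ follows as in Lemma 2.2. Apart from Steps 1 and 2, the construction takes $\tilde O(n)$ time. □

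### A.2 Proof of Corollary 2.3

Feasibility is monotone in $L$, and the optimum $L^*$ lies in $[-U,(n+1)U]$. Let $\varphi_L$ be the rank function for the due dates $d(j)+L$.

Between consecutive integer values of $L$, the order of the window endpoints is fixed. On such an interval each $\varphi_L(X)$ is affine in $L$, with integer coefficients and slope at most $ns_1$. So $L^*$ is an integer or the root of a nonconstant equation $\varphi_L(X)=p(X)$. Its denominator is therefore at most $nU$.

Bisection locates $L^*$ in an interval shorter than $(nU)^{-2}$ using $O(\log(nU))$ feasibility tests. A test with an empty window is infeasible. After scaling, every other test has integer data bounded by $(nU)^{O(1)}$, so Theorem 1.1 applies. The final interval contains only one rational with denominator at most $nU$, and continued fractions recover it. □
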